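# The Sharp Growth Threshold for Global Attitude Tracking with a One-Time Choice of the Quaternion Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way of dealing with the topology of attitude control is to fix the sign of the error quaternion once, from the initial attitude, and then apply a continuous memoryless feedback. This paper determines how fast such a feedback must grow in order to converge for every initial angular velocity. Let $K$ be the asymptotic bound on the ratio $\|\dot\omega\|/\|\omega\|^2$ in the closed loop. For a memoryless law that is continuous on the whole quaternion state space, convergence to a stable equilibrium from all attitude errors up to an angle $\Theta\in(0,2\pi)$ and from all angular velocities is impossible if $K<\frac12\tan(\Theta/4)$. With known inertia and exact state measurements, a smooth law achieves it under any larger bound. For the one-time sign choice the threshold is $1/2$, which for a spherical body means a torque equal to the kinetic energy. For every inertia matrix, the sign choice fails with any such law whose torque is bounded or grows subquadratically. An explicit law of quadratic growth, with a constant that is not optimized, gives uniform global exponential tracking without switching or unwinding.

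## 1 Introduction

No continuous time-invariant state feedback makes an attitude globally asymptotically stable [1]. Hybrid controllers overcome this by switching along the motion [2]. An older and simpler practice is to make a single decision at the initial time: of the two quaternions that represent the desired attitude, one selects the nearer, and keeps it [3].

The theorem of [1] does not exclude that this practice is global. After the selection, the initial state lies in the product of a hemisphere with the space of angular velocities, and this set is contractible. Espíndola and Tang [4] combined the sign choice with a four-DOF Lagrangian model and a robot tracking law, and asserted global exponential tracking by a continuous controller. Their work raises a basic question. Every continuous law has a set of states that do not converge to a stable equilibrium. Can this set be kept over the far hemisphere at all speeds, and at what cost in control effort?

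This paper answers the question with a sharp constant. The exceptional set must contain arbitrarily fast motions that, at some instant, point directly toward or away from the selected quaternion. These motions have to be turned before they enter the near hemisphere, which requires an angular acceleration of about $\frac12\|\omega\|^2$. The harder half of the result is that any larger coefficient suffices, although a two-sphere of motions must then be turned continuously and forever, and a two-sphere has no continuous field of turning directions.

### 1.1 Related works

Global exponential results with switching are given in [5,6]. Laws that are linear in the modified Rodrigues parameters [7] avoid switching, but they are unbounded near one quaternion. The controller of [8] shifts the reference according to the initial condition. It covers all attitudes and is semi-global in the angular velocity. Stable manifolds of the undesired equilibria of PD-type laws were computed in [9]. The topology of the set that a feedback must give up is studied in [10], and obstructions for dynamic feedback in [11]. To the author's knowledge, none of these works relates the location of the exceptional set to the growth of the feedback.

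Damping of magnitude $\varphi(\|\omega\|)$ slows a body from arbitrarily high speeds within a bounded angle only if $\int^\infty r\,dr/\varphi(r)<\infty$. Quadratic damping just fails this test, which is familiar from the Bernstein–Nagumo theory of second-order equations [12]. The controllers below therefore steer the velocity as well as reduce it. Their construction borrows Dirac's belt trick, convex integration [13], an isotopy theorem of Haefliger [14], and the use of the stopping point as a coordinate, as in forwarding [15].

### 1.2 Contributions

All results concern memoryless laws that are continuous on $\mathcal S^3\times\mathbb R^3$. The designs assume known inertia, exact state measurements and no disturbance.

1. The infimal quadratic growth coefficient of the closed-loop acceleration that permits convergence from all errors up to $\Theta$, at all velocities, is exactly $\frac12\tan(\Theta/4)$ (Theorems 2 and 7).
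2. For every inertia matrix, the one-time sign choice requires a torque of at least quadratic growth (Theorem 3). Hence the global claim for the continuous controller of [4] fails, and no law of the same growth can repair it.
3. The conclusion sought in [4] is obtained with quadratic growth. An explicit smooth law gives uniform exponential tracking from all initial states, and keeps the attitude error within any prescribed margin above $\pi$ (Theorem 9).

### 1.3 Organization

Section 2 states the problem. Section 3 derives the lower bounds, and Section 4 designs the controllers. Section 5 concludes. The two geometric lemmas used in the designs are proved in the appendices.

### 1.4 Notations

The Euclidean norm is $\|\cdot\|$, and $S(u)v=u\times v$. A unit quaternion $q=(q_0,q_v)\in\mathcal S^3$ has conjugate $\bar q$ and rotation matrix $R(q)$. The identity quaternion is $\mathbf 1$, and vectors of $\mathbb R^3$ are regarded as pure quaternions. For $u\in\mathcal S^2$, $\operatorname{Exp}(\alpha u)=(\cos\frac\alpha2,\,u\sin\frac\alpha2)$. The rotation through $\alpha$ about the basis vector $e_i$ is $R_i(\alpha)$. Arclength and geodesic curvature refer to the unit sphere $\mathcal S^3$, on which distances are half the rotation angles. Throughout, $\chi:[0,\infty)\to[0,1]$ is a smooth function equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

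## 2 Rotational Dynamics and Control Objective

A rigid body with inertia matrix $M=M^T>0$ obeys

$$\dot q=\tfrac12q\,\omega,\qquad M\dot\omega=S(M\omega)\omega+\tau. \tag{1}$$

The reference satisfies $\dot q_d=\frac12q_d\omega_d$, with $\omega_d$ and $\dot\omega_d$ continuous and bounded. Define

$$\varepsilon=h\,\bar q_dq,\qquad w=\omega-R(\varepsilon)^T\omega_d,$$

where the constant $h\in\{-1,1\}$ is chosen so that $\varepsilon_0(0)\ge0$. The torque

$$\tau=M\big(F(\varepsilon,w)+R(\varepsilon)^T\dot\omega_d-S(w)R(\varepsilon)^T\omega_d\big)-S(M\omega)\omega \tag{2}$$

gives the error dynamics

$$\dot\varepsilon=\tfrac12\varepsilon\,w,\qquad \dot w=F(\varepsilon,w). \tag{3}$$

Conversely, for a constant reference and fixed $h$, every torque law $\tau(\varepsilon,\omega)$ gives (3) with $w=\omega$ and $F=M^{-1}(S(Mw)w+\tau)$. Lower bounds for (3) therefore apply whether or not the controller has the form (2).

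A *law* is a continuous map $F:\mathcal S^3\times\mathbb R^3\to\mathbb R^3$ for which (3) has unique solutions in forward time. Its *growth coefficient* is

$$K(F)=\limsup_{\|w\|\to\infty}\ \max_{\varepsilon\in\mathcal S^3}\frac{\|F(\varepsilon,w)\|}{\|w\|^2}.$$

The coefficient $K(\tau)$ of a torque law is defined in the same way. For $0<\Theta<2\pi$, let

$$\mathcal A_\Theta=\{\varepsilon\in\mathcal S^3:\ \varepsilon_0\ge\cos(\Theta/2)\}.$$

A law *captures* $\mathcal A_\Theta$ if every solution starting in $\mathcal A_\Theta\times\mathbb R^3$ converges to an asymptotically stable equilibrium. Global tracking with the one-time sign choice requires capturing $\mathcal A_\pi$.

## 3 Derivation of the Lower Bounds

**Lemma 1 (Degree obstruction).** Let $N$ be a closed oriented 3-manifold, and let $\iota:N\to\mathcal S^3\times\mathbb R^3$ be a continuous map whose first component has nonzero degree. Suppose that every point of $\iota(N)$ lies on a solution of (3) that meets $\mathcal A_\Theta\times\mathbb R^3$, in forward or backward time. Then $F$ does not capture $\mathcal A_\Theta$.

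**Proof.** Suppose that it does. Regions of attraction are open and disjoint, so the connected set $\mathcal A_\Theta\times\mathbb R^3$ lies in a single one. By hypothesis, so does the compact set $\iota(N)$. Attraction is uniform on compact sets, so the flow carries $\iota(N)$ in finite time into a small neighborhood of the equilibrium. The first component of $\iota$ is then homotopic to a map that is not onto, and its degree is zero. $\square$

**Theorem 2 (Necessary acceleration).** If a law $F$ captures $\mathcal A_\Theta$, then $K(F)\ge\frac12\tan(\Theta/4)$.

**Proof.** Otherwise there are $\kappa<\tan(\Theta/4)$ and $r_1>0$ such that $\|F\|\le\frac\kappa2\|w\|^2$ for $\|w\|\ge r_1$. Put

$$\mu=\kappa\cot(\Theta/4)<1,\qquad L=\pi/\sqrt{1-\mu^2}.$$

Fix $r>r_1e^{\kappa L}$ and define

$$\iota(\alpha,u)=(\operatorname{Exp}(\alpha u),\,ru),\qquad(\alpha,u)\in(\mathbb R/4\pi\mathbb Z)\times\mathcal S^2 .$$

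Every quaternion other than $\pm\mathbf 1$ is a regular value of the first component, with two preimages. They are exchanged by $(\alpha,u)\mapsto(-\alpha,-u)$, which reverses the orientation of both factors and so preserves that of the product. The degree is therefore $\pm2$.

Consider a solution through a point of the image of $\iota$ whose attitude is outside $\mathcal A_\Theta$. Parametrize it by arclength $s$, so that $|ds|=\frac12\|w\|\,|dt|$. The bound on $F$ gives

$$|(\log\|w\|)'|\le\kappa,\qquad \varepsilon''=-\varepsilon+k,\qquad k\perp\varepsilon,\varepsilon',\qquad\|k\|\le\kappa. \tag{4}$$

By the first inequality, the solution extends over arclength $L$ in both time directions with $\|w\|>r_1$.

Let $d$ be the spherical distance from $-\mathbf 1$ to $\varepsilon$, so that $\varepsilon_0=-\cos d$. The set $\mathcal A_\Theta$ is $\{d\ge d_*\}$, where $d_*=\pi-\Theta/2$. Let $p$ be the length of the component of $\mathbf 1$ orthogonal to $\varepsilon$ and $\varepsilon'$. Then

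$$p^2=1-\varepsilon_0^2-(\varepsilon_0')^2 .$$

By (4), $(p^2)'=-2\varepsilon_0'k_0$ and $|k_0|\le\kappa p$. Hence $|p'|\le\kappa|\varepsilon_0'|$ almost everywhere.

Initially the motion is tangent to a great circle through $\pm\mathbf 1$, so $p(0)=0$. Choose the time direction in which $d$ starts to increase. As long as $d$ increases and $d\le d_*$,

$$p\le\kappa(1-\cos d)=\kappa\tan(d/2)\sin d\le\mu\sin d .$$

Thus $(d')^2=1-p^2/\sin^2d\ge1-\mu^2$ for $s>0$. It follows that $d$ keeps increasing and reaches $d_*$ within arclength $L$. Lemma 1 gives a contradiction. $\square$

For a nonspherical body, the gyroscopic term in (1) supplies a quadratic acceleration at no cost. The next result shows that it is never enough for the sign choice.

**Theorem 3 (Necessary torque).** For every $M$ and every $\Theta\in(\pi/2,2\pi)$ there is $k_M>0$ such that, for a constant reference, every torque law whose closed loop captures $\mathcal A_\Theta$ satisfies $K(\tau)\ge k_M$. If $M=mI_3$, this holds for all $\Theta\in(0,2\pi)$ with $k_M=\frac m2\tan(\Theta/4)$.

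**Proof.** If $M=mI_3$, then $F=\tau/m$ and Theorem 2 applies.

Otherwise, consider a torque-free motion $\gamma(t)$, $t\in\mathbb R$, with $\gamma(0)=\mathbf 1$ and initial velocity $\omega_*\neq0$. Let $l$ be the direction of its angular momentum in space. The motion can be chosen so that its closure contains two great circles

$$\Gamma_\pm=\{q:\ R(q)b_\pm=l\},$$

where the unit vectors $b_\pm$ are opposite, or as nearly opposite as desired. There are two cases.

- If the principal moments are distinct, take a heteroclinic solution of Euler's equations joining the two opposite spins about the intermediate axis. Its limit sets are the circles of these steady spins, and $b_-=-b_+$.
- If $M=\operatorname{diag}(m_1,m_1,m_3)$ in principal axes, then $\gamma(t)=\operatorname{Exp}(tM\omega_*/m_1)\operatorname{Exp}(t\nu e_3)$ with $\nu=(1-m_3/m_1)\omega_{*,3}$. Take $\omega_*$ nearly orthogonal to $e_3$, with the two rates incommensurable. The closure is a torus that contains $\Gamma_\pm$ for $b_+=l$ and $b_-=R_3(\pi)l$.

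When $b_-=-b_+$, a point of $\Gamma_+$ and a point of $\Gamma_-$ differ by a half turn, so the circles span orthogonal planes of $\mathbb R^4$. Every unit vector then has inner product at least $1/\sqrt2$ with a point of one of them. Since $\cos(\Theta/2)<1/\sqrt2$, in both cases $\gamma$ can be chosen so that, for every $a\in\mathcal S^3$, the free motion $a\gamma(t)$ enters the interior of $\mathcal A_\Theta$. By compactness, it does so with a uniform margin within a uniform time interval $[-T,T]$.

Now start the closed loop at $(a,r\omega_*)$, and use the velocity $\omega/r$ and the time $rt$. This gives (1) with torque $\tau/r^2$. If $K(\tau)$ is smaller than a constant depending only on $M$ and $\Theta$, and $r$ is large, Gronwall's inequality keeps the rescaled solution within the margin on $[-T,T]$. Lemma 1 then applies to $\iota(a)=(a,r\omega_*)$, which has degree one. $\square$

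**Remark 4 (Consequences for existing laws).** Saturated and PD torques have $K(\tau)=0$. So does the continuous controller of [4], which is affine in $\omega$ for a constant reference. The global exponential stability asserted in [4, Theorem 5] and its proof therefore fails for all inertias and gains. That proof lets the whole generalized torque in $\mathbb R^4$ act on the body, which receives only the component tangent to $\mathcal S^3$.

A failing solution may converge to the unstable quaternion $-\mathbf 1$, and the failing states may have measure zero. Even so, no uniform exponential estimate can hold for almost all initial states, since by continuity it would hold for all of them.

Finally, the kinematics in (3) is invariant under left multiplication, so Theorem 2 holds for balls with any center. If $K(F)=0$, as for computed-torque PD control, the attitudes from which some initial spin fails are dense in $\mathcal S^3$.

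## 4 Attitude Tracking Controller Design

### 4.1 Geometric Ingredients

Both designs use the loop of rotations

$$G(\alpha)=R_3(\alpha)R_1(3\alpha)R_3(9\alpha).$$

**Lemma 5 (Properties of the loop $G$).** The mean of $G$ over $[0,2\pi]$ is zero. For every $\xi\in\mathcal S^2$, the mean $C(\xi)$ of $G\xi\xi^TG^T$ is positive definite.

**Proof.** See Appendix A. $\square$

Let $\mathcal B=\mathcal S^3\setminus\mathcal A_\Theta$. This is an open ball centered at $-\mathbf 1$, and its unit tangent bundle $T^1\mathcal B$ is diffeomorphic to $\mathbb R^3\times\mathcal S^2$. A *fan* is a smooth family of curves $s\mapsto\gamma(\sigma,s)\in\mathcal B$, labeled by $\sigma\in\mathcal S^2$, such that $\lambda=\|\partial_s\gamma\|>0$ and, for each $s$, the map

$$\sigma\mapsto(\gamma,\partial_s\gamma/\lambda)$$

embeds $\mathcal S^2$ in $T^1\mathcal B$. This map is called the *slice* at $s$. The embedding condition will allow a single memoryless law to generate all the curves.

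**Lemma 6 (A confined fan).** For every $\kappa>\tan(\Theta/4)$ there is a fan defined for all $s\ge0$ such that:

1. for small $s$, $\gamma(\sigma,s)=-\operatorname{Exp}(s\sigma)$;
2. for large $s$, $\lambda=1$ and all the curves have geodesic curvature at most $\kappa$.

**Proof.** See Appendix B. $\square$

### 4.2 Controller Near the Threshold

**Theorem 7 (Sufficient acceleration).** Let $0<\Theta<2\pi$ and $K>\frac12\tan(\Theta/4)$. There is a smooth law $F$ with $K(F)\le K$ for which $(\mathbf 1,0)$ is a locally exponentially stable equilibrium of (3). Its region of attraction is the complement of a properly embedded copy of $\mathbb R^3$ contained in $\mathcal B\times\mathbb R^3$. In particular, $F$ captures $\mathcal A_\Theta$.

**Proof.** Choose $\kappa>\tan(\Theta/4)$ and $\delta>0$ with $\sqrt{\kappa^2+\delta^2}<2K$, and take the fan of Lemma 6. Let $r_0\in(0,1)$ be such that its first property holds for $s\le2r_0$. Choose a smooth function $r(s)$ with $r'>0$, with $r(s)=s$ for $s\le2r_0$, and with $r'=\delta r$ for large $s$.

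*Step 1: the exceptional set.* Traverse each curve of the fan toward $s=0$ with angular speed $r(s)$, that is,

$$\dot s=-\frac{r}{2\lambda},\qquad\varepsilon=\gamma,\qquad w=-\frac r\lambda\,\bar\gamma\,\partial_s\gamma. \tag{5}$$

These motions satisfy $\dot\varepsilon=\frac12\varepsilon w$. Let $\mathcal E$ be the set of all the states (5). For $\|w\|\le2r_0$ it is the graph $\varepsilon=-\operatorname{Exp}(-w)$, on which $\dot w=-w$. Elsewhere, $\|w\|$ determines $s$, and the slice at $s$ is an embedding. Hence $\mathcal E$ is a properly embedded $\mathbb R^3$, and the acceleration $\dot w$ of the motions (5) is a smooth function $\hat B$ on it.

This function satisfies $w^T\hat B=r\dot r<0$ for $w\ne0$. For large $s$, its component along $w$ has magnitude $\frac\delta2r^2$, and its orthogonal component has magnitude at most $\frac\kappa2r^2$. Thus $\|\hat B\|<K\|w\|^2$ for $\|w\|\ge r_1$, with $r_1$ large enough.

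*Step 2: a braking law.* Extend $\hat B$ smoothly off $\mathcal E$. The two strict inequalities persist in a neighborhood of $\mathcal E\cap\{\|w\|\ge2r_0\}$ contained in $\{\|w\|>r_0\}$. Let $\beta$ be a smooth function with values in $[0,1]$, supported in this neighborhood and equal to one on $\mathcal E\cap\{\|w\|\ge2r_0\}$. Put

$$B=\beta\hat B-(1-\beta)w .$$

Then $B=\hat B$ on $\mathcal E$, and $B=-w$ for $\|w\|\le r_0$. By convexity, $w^TB<0$ for $w\neq0$, and $K(B)\le K$.

*Step 3: moving the stopping attitude.* For $\|w\|\le r_0$, define $c=\varepsilon\operatorname{Exp}(w)$. Let $T(w)$ be the matrix for which

$$\tfrac d{dt}\operatorname{Exp}(w)=\tfrac12\operatorname{Exp}(w)\,T(w)\dot w .$$

It is invertible for $\|w\|<2\pi$, and $T(w)w=w$. Set

$$F=B-k_p\,\chi(\|w\|/r_0)\,T(w)^{-1}c_v, \tag{6}$$

where $k_p>0$ is so small that the last term has norm at most $r_0/4$. Since $\dot c=\frac12c\,(w+T\dot w)$, the scalar part of $c$ satisfies

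$$\dot c_0=\tfrac12k_p\,\chi(\|w\|/r_0)\,(1-c_0^2)\qquad\text{for }\|w\|\le r_0. \tag{7}$$

In this region $\mathcal E$ is the set $\{c=-\mathbf 1\}$, where the last term of (6) vanishes. The closed-loop vector field is therefore tangent to the closed submanifold $\mathcal E$, so $\mathcal E$ and its complement are invariant.

For $\|w\|\ge r_0/2$ one has $w^TF<0$. Every solution thus enters $\{\|w\|\le r_0/2\}$ in finite time and stays there. If it is not in $\mathcal E$, then $c_0>-1$, and (7) gives $c\to\mathbf 1$ exponentially. The equation $\dot w=-w-k_pT^{-1}c_v$ then gives $w\to0$ exponentially. The same cascade shows local exponential stability. Solutions in $\mathcal E$ converge to $(-\mathbf 1,0)$. $\square$

**Remark 8 (The threshold).** Theorems 2 and 7 give

$$\inf\{K(F):\ F\text{ captures }\mathcal A_\Theta\}=\tfrac12\tan(\Theta/4).$$

For $\Theta=\pi$, the torque (2) with the law (6) achieves tracking from every physical initial state, and the threshold is $1/2$. For $M=mI_3$, the critical torque is $\frac12m\|\omega\|^2$. Theorem 7 is an existence result, and it does not assert an exponential estimate that is uniform in the initial velocity. The next design provides such an estimate, without optimizing the coefficient.

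### 4.3 Uniformly Exponential Controller

The idea is to use the logarithm of the speed as a clock. While the body brakes, its velocity is rotated through the loop $G$, so that its displacements cancel.

Choose a smooth function $\theta(r)$ with $\theta'>0$, equal to $r$ for $r\le1$ and to $1+\log r$ for $r\ge2$. Choose a smooth curve $H$ in $SO(3)$ with $H(\alpha)=I_3$ for $\alpha\le1$ and $H(\alpha)=G(\alpha)$ for $\alpha\ge2\pi$. With $\theta=\theta(\|v\|)$, define

$$\phi(v)=\Big(\int_0^{\theta}H(\alpha)\,d\alpha\Big)H(\theta)^T\frac v{\|v\|},\qquad\phi(0)=0 .$$

Then $\phi(v)=v$ for $\|v\|\le1$, and $b=\sup\|\phi\|$ is finite by Lemma 5. Put $k_p=1/(4+4b)$ and

$$f(x,v)=-\frac v{\theta'(\|v\|)}-\|v\|\,H'(\theta)H(\theta)^Tv-k_p\,\chi(\|v\|)\,(x+v). \tag{8}$$

Given $0<\Theta<\Theta'<2\pi$, introduce coordinates on $\mathcal S^3\setminus\{-\mathbf 1\}$ by $x(\operatorname{Exp}(\alpha u))=\psi(\alpha)u$. Here $\psi:[0,2\pi)\to[0,\infty)$ is a diffeomorphism that is linear near zero, with $\psi(\Theta)=1$ and $\psi(\Theta')=1+2b$. Write $\dot x=W(\varepsilon)w$, where $W$ is invertible, and define

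$$F=W^{-1}\big(f(x,Ww)-\dot Ww\big) \tag{9}$$

for $\varepsilon$ in a neighborhood of $\mathcal A_{\Theta'}$. Extend $F$ to all attitudes by a smooth cutoff in $\varepsilon$ that vanishes near $-\mathbf 1$.

**Theorem 9 (Uniform exponential tracking).** The law (9) is smooth and $K(F)<\infty$. There is $C_0>0$ such that every solution of (3) starting in $\mathcal A_\Theta\times\mathbb R^3$ satisfies, for all $t\ge0$, $\varepsilon(t)\in\mathcal A_{\Theta'}$ and

$$\|\varepsilon(t)-\mathbf 1\|+\|w(t)\|\le C_0e^{-k_pt}\big(\|\varepsilon(0)-\mathbf 1\|+\|w(0)\|\big). \tag{10}$$

**Proof.** The function $f$ is smooth, because its first two terms reduce to $-v$ for $\|v\|\le1$. It grows quadratically in $v$, and $\dot W$ is linear in $w$. This proves the first assertion.

Consider $\dot x=v$, $\dot v=f(x,v)$ with $\|x(0)\|\le1$, and let $z=x+\phi(v)$. The matrix $H'H^T$ is skew-symmetric. For $\|v\|\ge1$, (8) therefore gives $\dot\theta=-\|v\|$ and shows that $H(\theta)^Tv/\|v\|$ is constant. Hence $\dot\phi=-v$ there. For $\|v\|\le1$ one has $z=x+v$. In both cases

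$$\dot z=-k_p\,\chi(\|v\|)\,z .$$

Thus $\|z\|\le1+b$ and $\|x\|\le1+2b$ at all times. The attitude stays in $\mathcal A_{\Theta'}$, where the cutoff is inactive.

The derivative of $\|v\|$ equals $-\|v\|^2$ for $\|v\|\ge2$, equals $-\|v\|/\theta'(\|v\|)$ for $1\le\|v\|\le2$, and is at most $-\frac14$ for $\frac12\le\|v\|\le1$. The solution therefore enters the invariant set $\{\|v\|\le\frac12\}$ within a time that is bounded independently of the initial state. Until then, neither $\|z\|$ nor $\|v\|$ increases. Afterwards,

$$\dot z=-k_pz,\qquad\dot v=-v-k_pz,\qquad k_p<1 .$$

This gives the exponential estimate for $\|z\|+\|v\|$. Since $\|\phi(v)\|\le b\|v\|$ and $\mathcal A_{\Theta'}$ is compact, this quantity is equivalent, up to constant factors, to the left side of (10). $\square$

**Remark 10 (Global tracking without switching).** Take $\Theta=\pi$. The torque (2) with the law (9) has no singularity and grows quadratically in $\omega$. It gives (10) from every initial attitude and angular velocity, with $h$ chosen only once. The quantity $\|\varepsilon-\mathbf 1\|=\|q-hq_d\|$ is the Euclidean tracking error of [4]. The error angle never exceeds $\Theta'$, which may be arbitrarily close to $\pi$, so no initial spin causes a full turn relative to the reference.

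## 5 Conclusions

With a continuous memoryless law, a single choice of the quaternion sign can make attitude tracking global, but only if the torque grows at least quadratically in the angular velocity. In terms of closed-loop acceleration, the critical coefficient is $\frac12\tan(\Theta/4)$ for initial errors up to $\Theta$, and hence $1/2$ for the sign choice. A controller with bounded torque must therefore use something more, such as switching, internal states, or a sign that depends on the initial velocity.

Three questions are not settled here: whether the infimum is attained, whether the uniform estimate (10) is possible near the threshold, and what the sharp torque coefficient is for nonspherical bodies.

## A Proof of Lemma 5

The entries of $R_3(\alpha_1)R_1(\alpha_2)R_3(\alpha_3)$ are linear combinations of the functions $e^{i(n_1\alpha_1+n_2\alpha_2+n_3\alpha_3)}$ with $n_1,n_2,n_3\in\{-1,0,1\}$. The 27 integers $n_1+3n_2+9n_3$ are distinct. The mean of $G$ is therefore the product of the means of its factors, which is $(e_3e_3^T)(e_1e_1^T)(e_3e_3^T)=0$.

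If $\zeta^TC(\xi)\zeta=0$, then $\zeta^TG(\alpha)\xi$ vanishes identically. By the distinctness of the frequencies, so does $\zeta^TR_3(\alpha_1)R_1(\alpha_2)R_3(\alpha_3)\xi$. Euler angles cover $SO(3)$, so $\zeta=0$.

## B Proof of Lemma 6

The proof first constructs the fan for large $s$ and then joins it to the radial fan. Two facts of differential topology are used.

- **General position** [16, Chapter 2]. A smooth map from a compact surface to a 5-manifold can be approximated by embeddings. It may be left unchanged near a closed set on a neighborhood of which it is already an embedding. Embeddings of a compact manifold form a $C^1$-open set.
- **Isotopy** [14]. Two homotopic smooth embeddings of $\mathcal S^2$ in a simply connected 5-manifold without boundary are smoothly isotopic.

Write $o=-\mathbf 1$ and $y=o^Tx$ for $x\in\mathcal S^3$, so that $\mathcal B=\{y>-\cos(\Theta/2)\}$. The group $SO(3)$ acts on $\mathbb R^4$ by rotating the vector part.

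### B.1 A closed curve with a straight segment

Let $\mathcal F$ be the manifold of orthonormal triples $(x,v,n)$ in $\mathbb R^4$ whose span contains $o$. The components $(y,y',p)=(o^Tx,o^Tv,o^Tn)$ make $\mathcal F$ a principal $SO(3)$-bundle over a unit two-sphere. For a smooth function $g(y)$, consider the flow

$$x'=v,\qquad v'=-x-g'(y)\,n,\qquad n'=g'(y)\,v. \tag{B.1}$$

Each curve $x(s)$ has unit speed and geodesic curvature $|g'(y)|$, and lies in a great two-sphere through $o$. The quantity $a=p-g(y)$ is conserved.

Fix $\kappa_0$ with $\tan(\Theta/4)<\kappa_0<\kappa$, and put

$$g_0(y)=\kappa_0(1-y),\qquad y_*=\frac{\kappa_0^2-1}{\kappa_0^2+1}>-\cos(\Theta/2).$$

Call $g$ *admissible* if $|g'|<\kappa$ and, for some $\eta\in(0,\pi/2)$ with $\cos\eta>y_*$:

- $g=g_0$ on a neighborhood of $[-1,y_*]$;
- $0<g<\sqrt{1-y^2}$ on $(y_*,\cos\eta)$;
- $g=0$ on $[\cos\eta,1]$.

Let $\ell(t)$ be the solution of (B.1) starting at $(o,e_1,e_2)$. It has $a=0$, so $(y')^2=1-y^2-g^2$. For admissible $g$, the height $y$ descends from $1$ to $y_*$ and returns to $1$ after a finite length $P$. The polar angle of $x$ about $o$ has derivative $p/(1-y^2)$. During this excursion it increases by

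$$\Phi(g)=2\int_{y_*}^1\frac{g\,dy}{(1-y^2)\sqrt{1-y^2-g^2}} .$$

The integrand increases with $g$. For $g_0$ the curve is a small circle through $o$, so $\Phi(g_0)=\pi$.

Fix a small bump function $g_b\ge0$, not identically zero, supported in $(y_*,1)$. Since $\kappa_0<\kappa$, there are admissible functions $g_1\le g_0$ that differ from $g_0$ only in an arbitrarily short interval ending at $1$. If this interval is short enough, then $\Phi(g_1)<\pi<\Phi(g_1+g_b)$. All convex combinations of $g_1$ and $g_1+g_b$ are admissible, and one of them has $\Phi=\pi$. Fix this $g$.

The curve now returns to $o$ with velocity $e_1$, so $\ell$ is $P$-periodic. It is a simple closed curve. For $|t|\le\eta$ it is the geodesic segment

$$x(t)=o\cos t+e_1\sin t, \tag{B.2}$$

and for $\eta<t<P-\eta$ it has $p>0$.

Let $\mathcal D=\{a\ge0\}\subset\mathcal F$. This invariant set lies over the closed disc bounded by the projection of $\ell$ to the two-sphere. It is thus a manifold with boundary, homotopy equivalent to $SO(3)$. On $\mathcal D$ one has $y\ge y_*$, so $x\in\mathcal B$. Also $p\ge0$, so

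$$a=\sqrt{1-y^2-(y')^2}-g(y)$$

is a function of $(x,v)$ alone. Where $p>0$, the normal is recovered as $n=(o-yx-y'v)/p$. In particular, forgetting $n$ identifies $\{a>0\}$ with an open subset of $T^1\mathcal B$.

The loop $\ell$ represents the nontrivial element of $\pi_1(\mathcal D)=\mathbb Z_2$. Indeed, the triples of $\mathcal D$ that are positively oriented bases of $\operatorname{span}(o,e_1,e_2)$ form a solid torus, whose fundamental group is generated by a full rotation about $e_3$. The class of $\ell$ in this solid torus is the turning number of $x(t)$ in a stereographic chart centered at $o$. This number is $\pm1$, because the curve is simple.

### B.2 An annulus of curves

A curve that follows $\ell$ may change its plane on the segment (B.2) without losing smoothness. This freedom is used as follows.

Choose a smooth function $j$ on $[-1,1]$, equal to $0$ near $-1$ and to $2$ near $1$. For $\varphi\in\mathbb R$ and $|\vartheta|\le1$, put

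$$Q(\varphi,\vartheta)=R_3(\varphi)R_2(\vartheta)R_1\big(j(\vartheta)\varphi\big),\qquad U=Qe_1=R_3(\varphi)R_2(\vartheta)e_1 .$$

The map $U$ embeds the annulus $A=(\mathbb R/2\pi\mathbb Z)\times[-1,1]$ in $\mathcal S^2$. Given a label in $A$ and $s\in\mathbb R$, take the representative $\varphi$ for which

$$t=s-\frac{P\varphi}{2\pi}\in[0,P),$$

and assign to the label the triple

$$(x,v,n)=Q(\varphi,\vartheta)\,\ell(t). \tag{B.3}$$

When $t$ reaches $P$, the representative increases by $2\pi$, and $Q$ is multiplied on the right by $R_1(2\pi j(\vartheta))$. This rotation fixes the segment (B.2). Hence $(x,v)$ is smooth in the label and in $s$, and $\partial_sx=v$. The normal $n$ jumps through the angle $2\pi j(\vartheta)$. Near the two edges of $A$ there is no jump, and (B.3) follows the flow (B.1).

For each $s$, the map $(x,v)$ embeds $A$, because it determines $U$. Where $p>0$, it determines $n$, then $t$, and then $Q$, all smoothly. Where $p=0$, the vector part of $v$ is $U\cos t$, with $t$ taken in $[-\eta,\eta]$. This formula holds to infinite order at $t=\pm\eta$. In both cases, equal states have equal $U$, and a tangent vector annihilated by the differential of $(x,v)$ is annihilated by $dU$.

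### B.3 Completion to a sphere

At $s=0$, each edge of $A$ is mapped by (B.3) to a loop in $\partial\mathcal D$. Along it, $Q$ makes $1+j$ full turns in total, that is, one or three, and $\ell$ is traversed once. The sum is even, so both loops are contractible in $\mathcal D$. This is the belt trick.

Attach two discs to $A$ to form a sphere of labels. Extend (B.3) at $s=0$ smoothly over the discs, sending their interiors into $\{a>0\}$. The resulting map to $T^1\mathcal B$ is an embedding on $A$, and hence on a neighborhood of $A$. By general position, a small perturbation on compact subsets of the open discs makes it an embedding of the sphere, with the open discs still in $\{a>0\}$.

Let the labels in the discs evolve by (B.1), and those in $A$ by (B.3). The two rules agree near the edges, so the family is smooth. Every slice is an embedding, for three reasons:

- it is an embedding on $A$, by Section B.2;
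- it is an embedding on the open discs, because the flow is a diffeomorphism of $\{a>0\}$;
- the two images are disjoint, because $a$ is a function of $(x,v)$ and vanishes on the image of $A$.

This is a fan with unit speed and curvature below $\kappa$, defined for all $s\in\mathbb R$.

It remains to identify the homotopy class of its slices in $\pi_2(T^1\mathcal B)=\mathbb Z$. The plane bundle orthogonal to $x$ and $v$ has Euler number $\pm2$ on a fiber of $T^1\mathcal B$. On the slice at $s=0$, the vector $n$ is a unit section of this bundle. It is continuous except on a compact subarc of $\{\varphi=0\}$ in the interior of $A$. Its jump across this arc runs from $0$ to $4\pi$, so $n$ makes two full turns along a small loop around the arc. The Euler number on the slice is therefore also $\pm2$. After a reflection of the labels if necessary, the slice is homotopic to the fiber over $o$, and hence to the slices of the radial fan $-\operatorname{Exp}(s\sigma)$.

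### B.4 Joining the two fans

No curvature bound is required on the joining piece. Identify $\mathcal B$ with $\mathbb R^3$, and its bundle of tangent directions with $\mathbb R^3\times\mathcal S^2$. Being a fan is unaffected by this identification. By the isotopy theorem, there is a smooth family of embeddings

$$\sigma\mapsto(x(\sigma,s),\xi(\sigma,s)),\qquad 0\le s\le1,$$

from a slice of the radial fan at a small positive parameter to the initial slice of the fan of Section B.3. It need not be a fan, since $\partial_sx$ need not point along $\xi$.

For a large integer $N$, put

$$u=G(2\pi Ns)\xi,\qquad \rho=\rho_0+u^TC(\xi)^{-1}\partial_sx,\qquad \tilde x(\sigma,s)=x(\sigma,0)+\int_0^s\rho\,u\,ds',$$

where the constant $\rho_0$ is so large that $\rho\ge1$ for every $N$. By Lemma 5, the mean of $\rho u$ over the fast phase is $\partial_sx$. Integration by parts gives $\tilde x-x=O(1/N)$ in the $C^1$ norm with respect to $\sigma$, uniformly in $s$. Moreover, $u=\xi$ at $s=0$ and $s=1$.

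Two corrections make the junctions exact. First, on very short intervals at the two ends, interpolate $u$ and $\rho$ to the direction and speed of the given fans, which extend beyond the junctions. The speed stays positive. The changes in $u$ and $\tilde x$ tend to zero in the same norm as the intervals shrink.

Second, let $\beta(s)\ge0$ be a fixed nonzero bump function supported in $(0,1)$, and add $\beta\,u^T\zeta(\sigma)$ to $\rho$, where

$$\zeta=\Big(\int_0^1\beta\,uu^T\,ds\Big)^{-1}\big(x(\sigma,1)-\tilde x(\sigma,1)\big).$$

As $N\to\infty$, the matrix being inverted converges in $C^1$ to the positive definite matrix $\int_0^1\beta\,C(\xi)\,ds$. Hence $\zeta$ is $C^1$-small and $\rho$ stays positive. After this correction, $\tilde x(\sigma,1)=x(\sigma,1)$.

For large $N$ and short enough end intervals, the maps $(\tilde x,G(2\pi Ns)^Tu)$ are uniformly $C^1$-close to the embeddings $(x,\xi)$. They are therefore embeddings, and so are the maps $(\tilde x,u)$. Since $\partial_s\tilde x=\rho u$ with $\rho>0$, the family $\tilde x$ is a fan, and it coincides with the given fans near its ends. Concatenating the three pieces proves the lemma. $\square$
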